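# When Few True Atoms Suffice: Extrapolating and Learning Bounded, Linearly Recursive Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a cyclic probabilistic logic program (PLP), the probability of an interpretation can be computed quickly when few atoms are true. We show that these easy interpretations approximately determine all the others, provided that each rule has at most one recursive body atom, bodies have bounded length, and the noise at each atom is bounded away from determinism. For such a program on $n$ atoms, a fixed formula recovers each of the $2^n$ probabilities, within a factor $e^{\pm\varepsilon}$, from the interpretations with $O(\log(n/\varepsilon))$ true atoms. The proof uses complex rule probabilities. If, in addition, each atom shares rules with a bounded and known set of other atoms, then the distribution can be learned to the same accuracy, as a Markov network, in polynomial time from fully observed samples. Fitting the program's own rule probabilities to those samples is nevertheless NP-hard. With two recursive atoms per rule the extrapolation fails, and so does the learning guarantee unless NP = RP.

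## 1 INTRODUCTION

Probabilistic logic programs (Poole, 1997; De Raedt et al., 2007) give a meaning to cyclic dependencies, such as friends influencing each other to smoke. Cycles come at a price. An interpretation shows which atoms are true but not how they were derived, so even complete data has a hidden part. The likelihood no longer factors into local terms. Standard learning methods use expectation maximization with exact inference (Gutmann et al., 2011; Fierens et al., 2015), which can take exponential time and can stop at a local optimum.

Buchman & Poole (2017) gave a recursive algorithm for the probability of an interpretation, whose cost is exponential in the number of true atoms. They used the recursion to study expressiveness, which led them to complex rule probabilities. They left open how their algorithm might be extended and how rules with complex probabilities interact. They also warned that the rules of a PLP may hide redundant parameters.

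This paper connects these three issues. We consider **linear** programs, in which a rule has at most one recursive body atom. Other literals, including stratified negations, are allowed. We assume bounded body length and bounded noise (Definition 2). Table 1 lists the results.

The main result is that the interpretations with logarithmically many true atoms determine the probability of every interpretation, up to a small *relative* error. It needs no assumption on degrees, treewidth or cycle lengths. It rests on a zero-freeness theorem for programs with complex probabilities.

For programs of bounded degree, the result turns Buchman & Poole's algorithm into a deterministic polynomial-time approximation scheme for all interpretations. It also gives a learning algorithm, which runs in polynomial time when the interaction graph is known. The learner returns a Markov network, because the redundancy among cyclic rules makes fitting the rules themselves NP-hard.

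Table 1: Results for programs with bounded bodies and bounded noise. The last three rows also assume bounded degree and known rules.

| | **Linear** | **Two recursive atoms** |
|---|---|---|
| Interpretations of size $O(\log n)$ approximately determine the rest | yes (Thm 2) | no (Thm 5) |
| Approximating the probability of an interpretation | polynomial (Cor. 2) | NP-hard (Thm 6) |
| Learning all probabilities to small relative error | polynomial (Thm 3) | NP-hard (Thm 6) |
| Fitting the rule probabilities | NP-hard (Thm 4) | NP-hard (Thm 4) |

The closest learning result is that of Abbeel et al. (2006), who learn bounded-degree Bayesian networks and factor graphs by estimating canonical parameters. We use their approach, but a cyclic PLP can have canonical parameters of unbounded order. Bresler et al. (2019) learn ferromagnetic models with hidden variables as Markov networks, assuming bounded Markov blankets, which cyclic PLPs need not have. Negation-free programs with one-atom bodies are independent cascades. Their graphs have been learned from final states when the seeds are observed (Amin et al., 2014), or when there is a single uniformly random seed (Hoffmann & Caramanis, 2019). Wurm et al. (2026) study what a distribution reveals about an acyclic PLP. For a *known* linear program, the probability of an interpretation reduces to directed root-to-all reliability, for which Chen & Liu (2026) give a randomized approximation scheme. That scheme needs the rule probabilities, whereas our formula uses only observable quantities. Our use of complex zeros follows Barvinok (2016) and Patel & Regts (2017).

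## 2 PROGRAMS

Let $V$ be a set of $n\ge 2$ atoms. An **interpretation** is the set $I\subseteq V$ of atoms that are true. A **rule** $r$ is written $p_r: head\leftarrow body$, where the body is a conjunction of literals. We assume that every atom $v$ has exactly one rule with an empty body, its **fact**, whose probability is $p_v$. We write $R_v$ for the other rules with head $v$. Relational programs are treated through their groundings.

The dependency graph has an arc from each body atom of a rule to its head. Its strongly connected components are called **blocks**. A body literal is **recursive** if its atom lies in the block of the head. All our programs are stratified, meaning that recursive literals are not negated.

Each rule appears independently with its probability. The rules that appear have a unique stable model $X$, obtained by taking least models one block at a time. We write $\mathrm P(I)$ for the probability that $X=I$. Every probability of this kind is a polynomial in the $p_r$, and for complex $p_r$ it is defined by that polynomial.

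### 2.1 LINEAR AND BOUNDED PROGRAMS

**Definition 1.** *A program is **linear** if every rule has at most one recursive literal.*

**Definition 2.** *Let $k\ge1$ and $0<\alpha\le\frac12$. A **$(k,\alpha)$-program** has probabilities in $[0,1]$, has at most $k$ literals per body, and satisfies*
$$p_v\ge\alpha,\qquad (1-p_v)\prod_{r\in R_v}(1-p_r)\ge\alpha\qquad\text{for all }v\in V.$$

In such a program, for disjoint $S,Z\subseteq V$,
$$\Pr[S\subseteq X,\ X\cap Z=\emptyset]\ \ge\ \alpha^{|S|+|Z|},\tag{1}$$
since it suffices that the facts of $S$ appear and that no rule with head in $Z$ appears.

Linear $(k,\alpha)$-programs include Boolean Bayesian networks with boundedly many parents and table entries bounded away from 0 and 1. They allow rules such as $smokes(X)\leftarrow smokes(Y)\wedge friend(X,Y)$ with random friendships. They can also be dense. For example, take $p_0:a(X)$ and $p_1:a(X)\leftarrow a(Y)$, with fixed $p_0\in(0,1)$ and $p_1=1/n$.

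The **interaction graph** $\Gamma$ joins two atoms if they occur in a common rule. The **degree** of a program is the maximum degree of $\Gamma$. Running times count arithmetic operations, logarithms and exponentials at unit cost.

### 2.2 THE PROBABILITY OF AN INTERPRETATION

Fix a linear program and an interpretation $I$. We define a random digraph $\mathcal G_I$ on $I$. Consider each appearing rule whose head $h$ is in $I$ and whose body is true in $I$. If it has a recursive atom $u$, draw the arc $u\to h$. Otherwise, call $h$ a **seed**. Let $g(I)$ be the probability that every atom of $I$ is reachable from a seed.

Without negation, $g(I)$ is the quantity $\mathrm P^{R_I}(I)$ of Buchman & Poole (2017), and the next statement is contained in their Theorem 1.

**Proposition 1.** *For a linear program,*
$$\mathrm P(I)=g(I)\prod_{r:\ head\notin I,\ I\models body}(1-p_r).\tag{2}$$

*Proof.* Order the blocks topologically, and suppose that $X$ agrees with $I$ on the blocks before $B$. Then $X\cap B$ is the least model of the appearing rules for $B$ whose non-recursive literals hold in $I$. This model equals $I\cap B$ exactly when two conditions hold:

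1. No appearing rule with head in $B\setminus I$ has a body that is true in $I$.
2. Every atom of $I\cap B$ is reachable from a seed in $\mathcal G_I$.

Taken over all blocks, the first condition concerns rules with heads outside $I$, and the second concerns rules with heads in $I$. They are therefore independent. □

### 2.3 CANONICAL PARAMETERS

For a $(k,\alpha)$-program, define
$$w(I)=\frac{\mathrm P(I)}{\mathrm P(\emptyset)},\qquad c(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\log w(S).$$
The $c(T)$ are the classical canonical parameters (Besag, 1974). They depend only on the distribution. We have $c(\emptyset)=0$, and Möbius inversion gives $\log w(I)=\sum_{T\subseteq I}c(T)$.

**Lemma 1.** *In a linear $(k,\alpha)$-program, if $I$ and $J$ are disjoint and no edge of $\Gamma$ joins them, then $w(I\cup J)=w(I)w(J)$. Hence $c(T)=0$ unless $T$ is connected in $\Gamma$.*

*Proof.* No rule mentions both $I$ and $J$. So $\mathcal G_{I\cup J}$ consists of the two independent digraphs $\mathcal G_I$ and $\mathcal G_J$, and $g(I\cup J)=g(I)g(J)$. Each rule also contributes the same factors $1-p_r$ to $\mathrm P(I\cup J)\mathrm P(\emptyset)$ as to $\mathrm P(I)\mathrm P(J)$ in (2). This proves the first claim.

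If $T$ splits into two such nonempty parts, then $\log w(S)$, for $S\subseteq T$, is a sum of two functions that each ignore some atom of $T$. The alternating sum of each vanishes. □

A **Markov network** is a distribution $\mathrm Q(I)\propto\exp\sum_{T\subseteq I}\lambda_T$, specified by listing its nonzero weights $\lambda_T$. Its **order** is the largest size of a listed set.

## 3 COMPLEX PROBABILITIES: A ZERO-FREE REGION

The solvers of Buchman & Poole (2017) backtrack when $g(I)=0$. For linear programs we now give an explicit region where this cannot happen. Write $\|p\|=|p|+|1-p|$. This number is 1 for $p\in[0,1]$ and is larger for every other complex $p$.

**Theorem 1.** *Consider a linear program with complex probabilities. Suppose that*
$$x_v:=|1-p_v|\prod_{r\in R_v}\|p_r\|<1\qquad\text{for all }v\in V.$$
*Then $g(I)\ne0$ for every $I\subseteq V$.*

The proof combines two known ideas. The traps below are the minimal clusters of Gorodezky & Pak (2014), whose disjointness was exploited by Guo & Jerrum (2019). The induction on ratios is the one used for Shearer's (1985) bound; see Scott & Sokal (2005).

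*Proof.* Fix $I$. Call a nonempty set $C\subseteq I$ a **trap** if it contains no seed, no arc of $\mathcal G_I$ enters it from outside, and it is strongly connected. Traps have three properties:

- Whether $C$ is a trap depends only on the rules with heads in $C$.
- Distinct traps are disjoint, because they are strongly connected components.
- Every atom is reachable from a seed if and only if there is no trap.

Let $\tau(C)$ be the probability that $C$ is a trap. For $U\subseteq I$, let $A(U)$ be the probability that no trap is contained in $U$. Thus $A(\emptyset)=1$ and $A(I)=g(I)$.

Let $v\in U$, and write $U-v$ for $U\setminus\{v\}$. The set $U$ contains a trap while $U-v$ does not exactly when some trap $C$ satisfies $v\in C\subseteq U$ and $U\setminus C$ contains no trap. This $C$ is unique, and the two conditions involve disjoint sets of rules. Therefore
$$A(U)=A(U-v)-\sum_{C:\ v\in C\subseteq U}\tau(C)\,A(U\setminus C).\tag{3}$$
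As a polynomial identity, (3) also holds for complex probabilities.

We compare the program with an ordinary one, which has the same rules and the probabilities
$$p_v^*=1-x_v,\qquad p_r^*=|p_r|/\|p_r\|\quad(r\in R_v).$$
Note that $1-p_r^*=|1-p_r|/\|p_r\|$. Since every $p_v^*$ is positive, $A^*(U)>0$ for all $U$.

Take any realization of the rules with heads in $C$ that makes $C$ a trap. It omits all the facts of $C$, so the modulus of its weight equals its probability in the starred program. Summing over these realizations gives $|\tau(C)|\le\tau^*(C)$.

We prove by induction on $|U|$ that $A(U)\ne0$ and that
$$\left|\frac{A(U')}{A(U)}\right|\le\frac{A^*(U')}{A^*(U)}\qquad\text{for all }U'\subseteq U.\tag{4}$$
This is trivial for $U=\emptyset$. Otherwise, for any $v\in U$, identity (3) and the hypothesis for $U-v$ give
$$\left|\frac{A(U)}{A(U-v)}\right|\ \ge\ 1-\sum_{C}\tau^*(C)\frac{A^*(U\setminus C)}{A^*(U-v)}\ =\ \frac{A^*(U)}{A^*(U-v)}\ >\ 0.$$
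So $A(U)\ne0$. For $U'\subsetneq U$, choose $v\in U\setminus U'$ and combine the last inequality with (4) for $U-v$. This gives (4) for $U$. □

**Example 1.** *Linearity is needed. Take the rules $a\leftarrow b\wedge c$, $b\leftarrow a\wedge c$ and $c\leftarrow a\wedge b$ with probability 1, and give each fact probability $1-z$. All three atoms are derived with probability $(1-z)^2(1+2z)$. This vanishes at $z=-\frac12$, where every $x_v$ equals $\frac12$.*

## 4 FEW TRUE ATOMS SUFFICE

We return to ordinary probabilities. The exact expansion $\log w(I)=\sum_{T\subseteq I}c(T)$ involves sets of all sizes. Our main theorem says that the large sets can be dropped, if the small ones are suitably reweighted.

**Theorem 2.** *For all $k$ and $\alpha$ there are constants $K,\kappa>0$ with the following property. For every $D\ge1$ there are explicit weights $\gamma_1,\dots,\gamma_D\in[0,1]$, depending only on $k$, $\alpha$ and $D$, such that every linear $(k,\alpha)$-program on $n$ atoms and every $I\subseteq V$ satisfy*
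$$\Big|\log\mathrm P(I)-\log\mathrm P(\emptyset)-\sum_{\substack{T\subseteq I\\1\le|T|\le D}}\gamma_{|T|}\,c(T)\Big|\ \le\ K\,n\,e^{-\kappa D}.\tag{5}$$

The approximation uses only the probabilities of interpretations with at most $D$ true atoms. Its error is at most $\varepsilon$ for some $D=O(\log(n/\varepsilon))$.

The proof has two steps. We first show that $\log w$ is close to *some* polynomial of low degree, built from the rule probabilities. We then replace that polynomial by one built from the distribution alone.

### 4.1 A LOW-DEGREE APPROXIMATION

A function of $I$ is a multilinear polynomial in the indicators $[v\in I]$. Its **degree** is the degree of this polynomial.

**Lemma 2.** *There is an integer $\Delta=\Delta(k,\alpha)$ such that, for every linear $(k,\alpha)$-program and every $M\ge0$, some function $F_M$ of degree at most $\Delta M$ satisfies*
$$|\log w(I)-F_M(I)|\le\frac{2n}{\alpha}(1-\alpha)^M\qquad\text{for all }I.$$
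*One can take $F_0=0$.*

*Proof.* By (1), all probabilities $\mathrm P(I)$ lie in $[\alpha^n,1]$. So $|\log w|\le n\log(1/\alpha)$, which settles $M=0$. Let $M\ge1$.

Introduce complex variables $z$ and $\omega$. Replace each $1-p_v$ by $z(1-p_v)$, and replace the probability $p_r$ of every non-fact rule by $\omega p_r$. Then $g(I)$ becomes a polynomial $g_I(z,\omega)$. It has degree at most $n$ in $z$, and $g_I(0,\omega)=1$. Expand
$$\log g_I(z,\omega)=\sum_{m\ge1}a_m(I,\omega)z^m,\qquad a_m(I,\omega)=\sum_{j\ge0}a_{m,j}(I)\,\omega^j,$$
where each $a_m$ is a polynomial in $\omega$.

**1. Size of the coefficients.** For fixed $\omega$, factor $g_I(z,\omega)=\prod_i(1-\mu_iz)$, with at most $n$ factors. Then $a_m=-\frac1m\sum_i\mu_i^m$. So if there are no zeros in $|z|<\zeta$, then $|a_m|\le n\zeta^{-m}$.

For $\omega=1$ we have $x_v\le|z|(1-\alpha)$, and Theorem 1 gives
$$|a_m(I,1)|\le n(1-\alpha)^m.\tag{6}$$
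The series thus converges at $z=1$. Its sum is the real number $\log g(I)$, because $g_I(z,1)>0$ on $[0,1]$.

For $|\omega|=2$ we have $\|\omega p_r\|\le1+4p_r\le(1-p_r)^{-4}$, so $x_v\le|z|\alpha^{-4}$. Theorem 1 gives $|a_m(I,\omega)|\le n\alpha^{-4m}$. By Cauchy's estimate,
$$|a_{m,j}(I)|\le n\,\alpha^{-4m}\,2^{-j}.\tag{7}$$

**2. Degree of the coefficients.** Overlapping sets cannot both be traps, and disjoint sets are traps independently. Inclusion-exclusion therefore gives
$$g_I(z,\omega)=\sum_{\mathcal C}\prod_{C\in\mathcal C}\big(-\tau_I(C)\big).$$
Here $\mathcal C$ ranges over families of disjoint nonempty subsets of $V$, and $\tau_I(C)$ is the probability that $C$ is a trap of $\mathcal G_I$, taken to be 0 when $C\not\subseteq I$.

In $\mathcal G_I$, a rule whose body is false in $I$ behaves like a rule of probability 0. Hence $\tau_I(C)$ equals $z^{|C|}[C\subseteq I]$ times a polynomial in the quantities $\omega p_r[I\models body_r]$, and the coefficients of this polynomial do not depend on $I$. Each indicator $[I\models body_r]$ has degree at most $k$.

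It follows that the coefficient of $z^m\omega^j$ in $g_I$ has degree at most $m+kj$ as a function of $I$. This property is preserved by sums and products of series, and hence by the formal logarithm. So $a_{m,j}$ has degree at most $m+kj$.

**3. Truncation.** Choose an integer $J\ge1$ with $\alpha^{-4}2^{-J}\le1-\alpha$, and put $\Delta=1+kJ$. The sum of the $a_{m,j}(I)$ over $m\le M$ and $j\le JM$ has degree at most $\Delta M$. By (6) and (7), it differs from $\log g(I)$ by at most
$$\sum_{m>M}n(1-\alpha)^m+\sum_{m\le M}n\alpha^{-4m}2^{-JM}\ \le\ \Big(\frac1\alpha+2\Big)n(1-\alpha)^M\ \le\ \frac{2n}{\alpha}(1-\alpha)^M.$$
By (2), $\log w-\log g$ has degree at most $k+1\le\Delta$. Adding it to the truncated sum gives $F_M$. □

### 4.2 UNIVERSAL WEIGHTS

*Proof of Theorem 2.* Fix $I$, and define the polynomial
$$f(t)=\sum_{T\subseteq I}c(T)\,t^{|T|}.$$
We want $f(1)=\log w(I)$, and may use only the coefficients of $f$ up to order $D$.

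**1. $f$ is bounded near $[0,1]$.** For $t\in[0,1]$, let $I_t$ keep each atom of $I$ independently with probability $t$. Then $f(t)=\mathbb E\log w(I_t)$. Put $f_M(t)=\mathbb E F_M(I_t)$, a polynomial of degree at most $\Delta M$. By Lemma 2, $f_0=0$, $f_M\to f$ on $[0,1]$, and
$$|f_M-f_{M-1}|\le\frac{8n}{\alpha}(1-\alpha)^M\qquad\text{on }[0,1].$$

We now use an argument of Bernstein (see Trefethen, 2013, Chapter 8). For $\rho>1$, a polynomial $h$ of degree at most $N$ with $|h|\le1$ on $[0,1]$ satisfies $|h|\le\rho^N$ on the filled ellipse
$$E=\{t\in\mathbb C:\ \|t\|\le(\rho+\rho^{-1})/2\}.$$
This is the maximum principle for $\zeta^{-N}h\big((2+\zeta+\zeta^{-1})/4\big)$ on $|\zeta|\ge1$.

Take $\rho=(1+\alpha)^{1/\Delta}$. Then $|f_M-f_{M-1}|\le\frac{8n}{\alpha}(1-\alpha^2)^M$ on $E$. The series $\sum_{M\ge1}(f_M-f_{M-1})$ converges uniformly on $E$ and agrees with $f$ on $[0,1]$. By the identity theorem it agrees with $f$ on $E$. Therefore
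$$|f(t)|\le8n/\alpha^3\qquad\text{for }t\in E.\tag{8}$$

**2. Extrapolating from 0 to 1.** We use a logarithmic change of variable, as in Barvinok (2016). Choose $\eta>0$ with $1+4\eta\le(\rho+\rho^{-1})/2$, so that $E$ contains every point within distance $2\eta$ of $[0,1]$. Let
$$\theta=1-e^{-1/\eta},\qquad\psi(s)=-\eta\log(1-\theta s),\qquad s_0=\frac{1-e^{-1-1/\eta}}{\theta}>1.$$
Then $\psi(0)=0$, $\psi(1)=1$, and the Taylor coefficients of $\psi$ are nonnegative.

For $|s|\le s_0$, the number $1-\theta s$ has positive real part, and its modulus lies in $[e^{-1-1/\eta},2]$. So $\operatorname{Re}\psi(s)\in[-\eta,1+\eta]$ and $|\operatorname{Im}\psi(s)|\le\pi\eta/2$. Since $1+\pi^2/4<4$, we get $\psi(s)\in E$.

Write $f(\psi(s))=\sum_ib_is^i$. By (8) and Cauchy's estimate, $|b_i|\le8n\alpha^{-3}s_0^{-i}$. Hence
$$\Big|f(1)-\sum_{i\le D}b_i\Big|\le\frac{8n}{\alpha^3(s_0-1)}\,s_0^{-D}.$$

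Define $\gamma_j$ as the sum of the coefficients of $s^0,\dots,s^D$ in $\psi(s)^j$. Then $0\le\gamma_j\le\psi(1)^j=1$, and $\gamma_j=0$ for $j>D$. Moreover, $\sum_{i\le D}b_i=\sum_{T\subseteq I}\gamma_{|T|}c(T)$. This proves (5), with $\kappa=\log s_0$ and $K=8/(\alpha^3(s_0-1))$. □

### 4.3 CONSEQUENCES

If two unnormalized weight functions agree everywhere within $e^{\pm\varepsilon/2}$, then their normalizations agree within $e^{\pm\varepsilon}$. Theorem 2 therefore gives the following.

**Corollary 1.** *Fix $k$ and $\alpha$, and let $0<\varepsilon<1$. There is $D=O(\log(n/\varepsilon))$ such that:*

1. *Every linear $(k,\alpha)$-program agrees with a Markov network of order at most $D$, within a factor $e^{\pm\varepsilon}$ on every interpretation.*
2. *Two linear $(k,\alpha)$-programs that agree on all interpretations with at most $D$ true atoms agree within $e^{\pm\varepsilon}$ on all interpretations.*

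**Example 2.** *Logarithmic order is necessary. Take $N=n/\ell$ disjoint directed cycles of length $\ell\ge3$, and give every fact and every one-atom rule along a cycle probability $\frac12$.*

*On one cycle, the probability of an interpretation is the product of the noisy-or conditionals, unless all atoms are true. In that case it is $(\frac34)^\ell-(\frac14)^\ell$ instead of $(\frac34)^\ell$. So $\log\mathrm P(I)$ is a function of degree 2 plus $\log(1-3^{-\ell})\sum_B[B\subseteq I]$, where $B$ ranges over the cycles.*

*Let $\chi(I)=\sum_B(-1)^{|B\setminus I|}$. For uniformly random $I$, this function is orthogonal to every function of degree below $\ell$. Also $\mathbb E|\chi|\le\sqrt N$ and $|\mathbb E[\chi\log\mathrm P]|\ge N6^{-\ell}$. Every approximation of $\log\mathrm P$ of degree below $\ell$ thus errs somewhere by at least $\sqrt N\,6^{-\ell}$. This tends to infinity for $\ell=\lfloor\frac14\log n\rfloor$.*

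**Corollary 2.** *Fix $k$, $\alpha$ and $d\ge2$. Given a linear $(k,\alpha)$-program of degree at most $d$ and any interpretation $I$, one can compute $\mathrm P(I)$ within a factor $e^{\pm\varepsilon}$ deterministically, in time polynomial in the program size and $1/\varepsilon$.*

*Proof.* Take $D=O(\log(n/\varepsilon))$ in (5). By Lemma 1, only connected sets $T$ contribute. A connected set of size $j$ is the vertex set of a walk of length $2j-2$. So there are at most $nd^{2D}$ such sets, and they can be listed in polynomial time.

For each subset $S$ of one of them, $\mathcal G_S$ describes a negation-free program on $S$. Algorithm 1 of Buchman & Poole (2017), with caching, computes $g(S)$ from it using $O(3^{|S|})$ subproblems. Equation (2) then gives $w(S)$, and also gives $\mathrm P(\emptyset)$. The weights $\gamma_j$ are found by multiplying truncated power series. □

## 5 LEARNING THE DISTRIBUTION

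Formula (5) does not mention the rule probabilities, so it can be used when they are unknown. The learner sees independent samples of $X$. It does not see which facts or rules appeared.

**Theorem 3.** *Fix $k$, $\alpha$ and $d\ge2$, and let $0<\varepsilon,\delta<\frac12$. There is an algorithm that takes $\mathrm{poly}(n/\varepsilon)\log(1/\delta)$ samples from a linear $(k,\alpha)$-program of degree at most $d$. With probability at least $1-\delta$, it returns a Markov network $\mathrm Q$ of size $\mathrm{poly}(n/\varepsilon)$ such that*
$$e^{-\varepsilon}\,\mathrm P(I)\le\mathrm Q(I)\le e^{\varepsilon}\,\mathrm P(I)\qquad\text{for all }I\subseteq V.$$

1. *If it is given a graph of degree at most $d$ that contains $\Gamma$, it runs in time $\mathrm{poly}(n/\varepsilon)\log(1/\delta)$.*
2. *If it is given only the samples, it runs in time $n^{O(\log(n/\varepsilon))}\log(1/\delta)$.*

The guarantee covers interpretations that are far too rare to be sampled. It also makes every conditional probability correct within $e^{\pm2\varepsilon}$, whatever the evidence.

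**Algorithm 1** Learn a linear PLP's distribution, given a graph containing $\Gamma$.

```
Input:  samples, a graph containing Γ, an order D
Output: the weights λ_T of a Markov network
for each connected set T with 1 ≤ |T| ≤ D do
    for each S ⊆ T do
        Z ← the neighbors of S that lie outside S
        ŵ(S) ← #(samples with S true and Z false)
               / #(samples with S and Z false)
    end for
    ĉ(T) ← sum over S ⊆ T of (−1)^|T∖S| · log ŵ(S)
    λ_T ← γ_|T| · ĉ(T)
end for
```

*Proof.* For disjoint $S,Z\subseteq V$, put
$$\pi(S,Z)=\Pr[S\subseteq X,\ X\cap Z=\emptyset],\qquad\Lambda(S,Z)=\log\frac{\pi(S,Z)}{\pi(\emptyset,S\cup Z)}.$$
Let $\partial S$ be the set of $\Gamma$-neighbors of $S$ outside $S$. If $Z\supseteq\partial S$, then Lemma 1 gives $\mathrm P(S\cup J)=w(S)\mathrm P(J)$ for every $J$ disjoint from $S\cup Z$. Summing over these $J$,
$$\Lambda(S,Z)=\log w(S)\qquad\text{whenever }Z\supseteq\partial S.\tag{9}$$

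Choose $D=O(\log(n/\varepsilon))$ so that the error in (5) is at most $\varepsilon/4$. Let $B=nd^{2D}$ and $\xi=\varepsilon/(8B\,2^D)$.

There are at most $(2n+1)^{(2d+1)D}$ probabilities $\pi(S,Z)$ with $|S|+|Z|\le(2d+1)D$. By (1), each is at least $\alpha^{(2d+1)D}$. By the multiplicative Chernoff bound and a union bound,
$$O\Big(\xi^{-2}\alpha^{-(2d+1)D}\big(dD\log n+\log(1/\delta)\big)\Big)$$
samples estimate all their logarithms within $\xi/2$, with probability at least $1-\delta$. This number has the claimed form. Assume that the estimates are this accurate. Then every $\Lambda(S,Z)$ with $|S|\le D$ and $|Z|\le2dD$ is estimated within $\xi$.

**1.** Run Algorithm 1. By (9), each $\hat c(T)$ is within $2^D\xi$ of $c(T)$. At most $B$ sets are processed, and they include every $T$ with $|T|\le D$ and $c(T)\ne0$. Since $0\le\gamma_j\le1$, the estimation errors add up to at most $\varepsilon/8$.

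**2.** Without the graph, we use a neighborhood search in the manner of Bresler et al. (2013). For $|S|\le D$,
$$\log w(S)=\min_Z\max_{Z'}\Lambda(S,Z\cup Z'),$$
where $Z$ and $Z'$ range over subsets of $V\setminus S$ of size at most $dD$. Indeed, by (9), the choice $Z'=\partial S$ shows that every maximum is at least $\log w(S)$, and the choice $Z=\partial S$ gives equality.

Substituting the estimates changes this expression by at most $\xi$. We thus obtain $\hat c(T)$ within $2^D\xi$ for all $|T|\le D$, using $n^{O(D)}$ operations per sample. Set to zero every $\hat c(T)$ of modulus at most $2^D\xi$. This removes all the disconnected sets. Each of the at most $B$ connected sets now has error at most $2^{D+1}\xi$, so the errors add up to at most $\varepsilon/4$.

In both cases, $\sum_{T\subseteq I}\lambda_T$ is within $\varepsilon/2$ of $\log w(I)$ for every $I$. Normalizing gives the claim. □

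## 6 FITTING THE RULES IS HARD

When the rules are known, it would seem more natural to fit their probabilities. For an acyclic program this is a convex problem, since the log-likelihood is concave in the quantities $-\log(1-p_r)$. With cycles, one distribution can have several isolated parameter settings.

**Example 3.** *Take atoms $u$ and $v$ and an input atom $y$. Call one of $u,v$ the root, and use the rules*
$$\tfrac12:root,\quad\tfrac13:root\leftarrow y,\quad\tfrac13:other,\quad\tfrac14:other\leftarrow y,\quad\tfrac12:other\leftarrow root.$$
*Both choices of root give the same table:*

| | $\emptyset$ | $\{u\}$ | $\{v\}$ | $\{u,v\}$ |
|---|---|---|---|---|
| $y$ false | 1/3 | 1/6 | 1/6 | 1/3 |
| $y$ true | 1/6 | 1/6 | 1/6 | 1/2 |

**Lemma 3.** *Suppose that the six rules $u$, $v$, $u\leftarrow y$, $v\leftarrow y$, $u\leftarrow v$, $v\leftarrow u$ have probabilities in $[0,1]$ and produce this table. Then $p_u\in\{\frac13,\frac12\}$.*

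*Proof.* The entries are positive, so we may define $b=1/(1-p_{v\leftarrow u})$ and $b'=1/(1-p_{u\leftarrow v})$. In the first row, dividing the entries for $\{u\}$ and $\{v\}$ by the entry for $\emptyset$ gives
$$\frac{p_u}{1-p_u}=\frac b2,\qquad\frac{p_v}{1-p_v}=\frac{b'}2.$$
Since $(1-p_u)(1-p_v)=\frac13$, we get $(2+b)(2+b')=12$.

In the second row, merge each fact with the rule from $y$ that has the same head. The same computation gives $(1+b)(1+b')=6$. So $b+b'=3$ and $bb'=2$. Thus $b\in\{1,2\}$, and $p_u=b/(2+b)$. □

**Theorem 4.** *There are constants $k,\alpha,d$ and $\varepsilon_0>0$ for which the following task has no randomized polynomial-time algorithm, unless NP = RP. The input is the list of rules of a linear $(k,\alpha)$-program of degree at most $d$, without their probabilities, together with access to samples from the program. With probability at least $\frac23$, the output must assign probabilities in $[0,1]$ to these rules so that the resulting distribution is within total variation distance $\varepsilon_0$ of the true one.*

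*Proof.* We reduce from the following NP-complete form of exact cover (Gonzalez, 1985). Each clause is a set of three variables, each variable lies in three clauses, and we must select exactly one variable from every clause.

**1. The rules.** For each variable $i$, create atoms $u_i,v_i,y_i$. Form a **group** $\{u_i,v_i\}$ for each variable, and a group $\{u_i,u_j,u_l\}$ for each clause $\{i,j,l\}$. Arrange each group as a path.

Give each group $G$ a switch atom $s_G$. Let $on(G)$ be the conjunction of $s_G$ with $\neg s_{G'}$ for all other groups $G'$ that meet $G$. Groups that are on at the same time are disjoint. The rules are:

- (a) A fact for every atom.
- (b) $a\leftarrow b\wedge on(G)$, for each ordered pair $a,b$ of neighbors on the path of $G$.
- (c) $a\leftarrow y_i\wedge on(G)$, for $a\in G=\{u_i,v_i\}$.
- (d) $a\leftarrow\beta$, for each group atom $a$ and each suitable $\beta$. Here $\beta$ is a complete assignment to the switches occurring in the formulas $on(G)$ with $a\in G$, and it must make all these formulas false.

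Switches and the $y_i$ have only facts, so the program is linear. Each group meets boundedly many others. So the body length, the degree and the number of rules per head are bounded by absolute constants.

**2. The target.** Define $\mathrm P^{goal}$ as follows. Switches and the $y_i$ are independent fair coins. Given these, the following choices are independent. A group atom that lies in no group that is on is true with probability $\frac23$. Each group that is on follows a Markov chain along its path, with
$$\big(\Pr[\text{first is true}],\ \Pr[\text{true}\mid\text{previous false}],\ \Pr[\text{true}\mid\text{previous true}]\big)=\big(\tfrac12,\tfrac13,\tfrac23\big).$$
The exception is a group $\{u_i,v_i\}$ with $y_i$ true, which uses $(\frac23,\frac12,\frac34)$. On pairs, these chains give the table of Example 3. We can sample from $\mathrm P^{goal}$ without knowing a solution of the instance.

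**3. A solution gives a program.** Suppose that the instance has a solution. Call $u_i$ a root if $i$ is selected, and call $v_i$ a root otherwise. Every group then has exactly one root. Use these probabilities:

| Head | (a) | (c) | (d) |
|---|---|---|---|
| root | 1/2 | 1/3 | 1/3 |
| other group atom | 1/3 | 1/4 | 1/2 |

A rule of type (b) gets $\frac12$ if it points away from the root of its group, and 0 otherwise. The remaining facts get $\frac12$.

Both chains are stationary two-state chains, so they are reversible and can be generated outward from any position. The program does exactly this, starting at the root. An atom in no group that is on has exactly one enabled rule of type (d), and is false with probability $\frac13$. So the program represents $\mathrm P^{goal}$. Its facts have probability at least $\frac13$ and all its probabilities are at most $\frac12$, so it is a $(k,\alpha)$-program for absolute constants $k,\alpha$.

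**4. A good fit gives a solution.** Consider any rule probabilities whose distribution is within $\varepsilon_0$ of $\mathrm P^{goal}$. The events $on(G)$, alone or together with a value of $y_i$, have $\mathrm P^{goal}$-probability bounded below by a constant. Conditional distributions given these events are therefore within $O(\varepsilon_0)$ of their targets.

Given $on(\{u_i,v_i\})$, the only rules that can fire for this pair are the six of Lemma 3. Their table depends continuously on a point of the compact cube $[0,1]^6$. By Lemma 3, $p_{u_i}$ is thus within any prescribed constant distance of $\frac13$ or $\frac12$, once $\varepsilon_0$ is a small enough absolute constant. Select $i$ when $p_{u_i}$ is near $\frac12$.

Given that a clause group is on, its three atoms are all false with probability $(1-p_{u_i})(1-p_{u_j})(1-p_{u_l})$. This is near $\frac8{27},\frac29,\frac16$ or $\frac18$ when 0, 1, 2 or 3 of its variables are selected. The target value is $\frac29$. For small enough $\varepsilon_0$, exactly one variable of each clause is therefore selected.

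Running the supposed algorithm on samples from $\mathrm P^{goal}$, stopping it at its time bound, and checking the resulting selection would place the exact cover problem in RP. □

## 7 TWO RECURSIVE ATOMS

Theorem 2 fails once a rule may have two recursive atoms. It fails even without negation, and even for approximation in total variation.

**Theorem 5.** *For infinitely many $n$ there are two negation-free $(2,\frac1{100})$-programs on the same $n$ atoms that assign equal probabilities to every interpretation with fewer than $L=\Omega(n/\log n)$ true atoms, yet are at total variation distance at least $\frac1{144}$.*

*Proof.* We feed $u$ back into $y$ in Example 3, through a long and reliable wire. Let $L\ge2$ and $m=\lceil200\log(100L)\rceil$. Take layers $W_1,\dots,W_L$ of $m$ atoms each, with facts of probability $\frac1{100}$. Add these rules:

- Each atom of $W_1$ has a rule with body $u$ and probability $1-e^{-4}$.
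- Each atom of $W_{j+1}$ has a rule with body $a\wedge b$ and probability $1-e^{-4/m^2}$, for every $(a,b)\in W_j^2$.

Let $y$ be one atom of $W_L$, and add the rules of Example 3. The two programs differ only in whether the root is $u$ or $v$. They have $n=Lm+2$ atoms, and they are $(2,\frac1{100})$-programs because $0.99e^{-4}>0.01$.

**1. Small interpretations.** If $|I|<L$, then $I$ misses a layer, so the rules within $I$ are acyclic. By Theorem 1 of Buchman & Poole (2017), $\mathrm P(I)$ is then the product of the noisy-or conditionals of all the atoms. The factors for $u$ and $v$ multiply to an entry of the table in Example 3. So the two programs agree on $I$.

**2. The wire.** Let $Y_0\le Y_1$ be the values that the wire gives to $y$ when $u$ is held false and true, respectively. With $u$ held fixed, suppose that a fraction $\phi$ of one layer is true. Then the atoms of the next layer are true independently, with probability $1-0.99e^{-4\phi^2}$. This also describes $W_1$, with $\phi\in\{0,1\}$ the value of $u$.

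This probability is at most $0.05$ for $\phi\le0.1$, and at least $0.63$ for $\phi\ge0.5$. By Hoeffding's inequality, the fraction leaves its range at some layer with probability at most $Le^{-m/200}\le0.01$. So $\Pr[Y_0=1]\le0.06$ and $\Pr[Y_1=1]\ge0.62$. Hence $\Pr[Y_0<Y_1]\ge\frac12$.

**3. The difference.** Consider the event that $u$ is true and $v$ is false. The wire's rules appear independently of those in Example 3. Given $Y_0=Y_1$, the event has the same probability in both programs.

Given $Y_0<Y_1$, the atom $y$ is derived only after $u$ is. The event then occurs exactly when the fact of $u$ appears and no rule for $v$ appears. This has probability $\frac12\cdot\frac23\cdot\frac34\cdot\frac12=\frac18$ when the root is $u$, and $\frac13\cdot\frac12\cdot\frac23=\frac19$ when the root is $v$. The total variation distance is at least $\frac12(\frac18-\frac19)=\frac1{144}$. □

The polynomial-time results also fail for these programs, by any method, under standard complexity assumptions.

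**Theorem 6.** *There is $\alpha>0$ such that, for negation-free $(2,\alpha)$-programs of degree at most 8, it is NP-hard to approximate $\mathrm P(V)$ within a factor $2^n$. Unless NP = RP, no polynomial-time learner achieves the guarantee of Theorem 3 for these programs, even when it is given the rules.*

*Proof.* For some constant $\beta>0$, it is NP-hard to approximate the size $\nu$ of a minimum vertex cover of a cubic graph within a factor $1+\beta$ (Chlebík & Chlebíková, 2006).

For each vertex $x$, with neighbors $x_1,x_2,x_3$, create atoms $a_x,b_x$ with facts of probability $\alpha\le\frac14$, and the rules
$$\tfrac12:b_x\leftarrow a_{x_1}\wedge a_{x_2},\qquad\tfrac12:a_x\leftarrow b_x\wedge a_{x_3}.$$
This is a $(2,\alpha)$-program of degree at most 8. The graph has $n/2$ vertices and $3n/4$ edges, so $\nu\ge n/4$.

Suppose that the facts $a_x$ appear for all $x$ in a minimum cover, and that all $n$ non-fact rules appear. Each vertex outside the cover has all its neighbors inside, so both its atoms are derived. Then all the remaining $b_x$ are derived.

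Conversely, suppose that for some edge $xx'$ none of the facts $a_x,b_x,a_{x'},b_{x'}$ appears. Then neither of $a_x,a_{x'}$ can be derived before the other. So $X=V$ requires at least $\nu$ facts. Together these observations give
$$2^{-n}\alpha^\nu\le\mathrm P(V)\le2^n\alpha^\nu.$$
An estimate within a factor $2^n$ determines $\nu$ up to an additive error of $2n/\log_2(1/\alpha)\le8\nu/\log_2(1/\alpha)$. For a small enough constant $\alpha$, this approximates $\nu$ within a factor $1+\beta$.

Finally, we can sample from this program in polynomial time, and $\mathrm P(\emptyset)=(1-\alpha)^n$. A learner as in Theorem 3 would return a network from which $\mathrm Q(V)/\mathrm Q(\emptyset)$ can be read off. This gives $\mathrm P(V)$ within $e^{\pm2\varepsilon}$. Hence NP ⊆ BPP, which implies NP = RP. □

## 8 CONCLUSIONS

For linear programs with bounded bodies and bounded noise, the interpretations with few true atoms approximately determine the whole distribution. One formula performs the extrapolation for all such programs with the same bounds. With bounded degree and a known interaction graph, it lets us learn the distribution in polynomial time, although fitting the rule probabilities is NP-hard. Complex probabilities enter only in the proof, where their zeros control how far the extrapolation reaches.

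The results have limits. The constant $1/\kappa$ that we obtain is exponential in a polynomial of $k$ and $1/\alpha$, so the algorithms are not practical as they stand. The learner does not compute the normalizing constant of its Markov network, and we do not claim that sampling from that network is easy. Theorem 4 uses stratified negation and concerns a prescribed list of rules. Theorem 6 concerns relative error on every interpretation.

Several questions remain. Can linear programs of bounded degree be learned in polynomial time when the graph is unknown? Can a learner return a PLP if it may add rules, or use negative or complex probabilities? Can programs with two recursive atoms be learned efficiently in total variation?
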